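# Universal Compression of Drifting Memoryless Sources Over Unknown Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Patterns of independent and identically distributed (i.i.d.) strings can be compressed with diminishing per-symbol redundancy over any alphabet. We determine how far this fact extends when the symbols remain independent, but each of their probabilities may change by a factor of up to $e^{V/n}$ per step in a block of length $n$. The per-symbol redundancy diminishes, on average or in the worst case, if and only if $V=o(\ln n)$. The worst case redundancy retains its i.i.d. growth rate $n^{1/3+o(1)}$ if and only if $V\le n^{-1/3+o(1)}$. Between these thresholds, when $V=o(\ln n)$ and $nV^3$ grows faster than every power of $\ln n$, the worst case redundancy is $(2/27+o(1))\,nV^2/\ln^2(nV^3)$ nats.**

**The constant comes from the intrinsic volumes of the set of Lipschitz functions. The upper bound uses Bregman's inequality for permanents in place of a count of integer partitions.**

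***Index Terms*—Intrinsic volumes, large and unknown alphabets, nonstationary sources, patterns, permanents, universal compression.**

## I. Introduction

A universal code for an i.i.d. source pays for every unknown probability, so its redundancy is unbounded when the alphabet is. Orlitsky, Santhanam, and Zhang [1] showed that the difficulty disappears if only the *pattern* of the string is conveyed, namely, which positions hold equal symbols. They proved that the worst case redundancy of length-$n$ patterns lies between $(3/2+o(1))n^{1/3}$ and $\pi\sqrt{2n/3}$ nats, regardless of the alphabet.

The exponent has since been settled. Acharya, Das, Jafarpour, Orlitsky, and Suresh [2] proved an upper bound of $n^{1/3}$ times a power of $\ln n$, and Tang [3] reduced that power. Patterns over finite alphabets were studied by Åberg, Shtarkov, and Smeets [4], and the average case by Shamir [5]. Dhulipala and Orlitsky [6] treated hidden Markov sources with few states.

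We ask how much the *hypothesis* of [1] can be weakened. The upper bounds there rest on an exact symmetry: permuting the positions of a string does not change its probability. The sources that motivate pattern compression lack this symmetry even when their memory is ignored. Word frequencies, for example, change gradually along a text.

We therefore let the distribution drift. The symbols are independent, and at every step each probability may grow or shrink by a factor of at most $e^{V/n}$. Over the whole block it may change by a factor of $e^V$.

Over a fixed alphabet of size $m$, a large drift is harmless. Coding segments of length $r$ as if they were i.i.d. costs $O(rV/n+m\ln(r+1)/r)$ nats per symbol, which can be made to diminish whenever $V=o(n)$.

For patterns this argument fails, since the patterns of separate segments do not reveal which of their symbols coincide. Moreover, each symbol now has its own unknown trajectory, and omitting the symbol's name hides the trajectory only if many other symbols have similar ones. We find exactly how these effects balance. To our knowledge, pattern redundancy under drift has not been determined before. Estimation of a drifting distribution is studied in [7], and the cube-root redundancy of a single smooth density in [8].

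## II. Results

Let $\hat R(n,V)$ and $\overline R(n,V)$ be the worst case and average-case pattern redundancies of sources with drift at most $V$. They are defined in Section III. All redundancies are in nats, and

$$\ell\stackrel{\rm def}{=}\ln(nV^3).$$

In Section IV, we bound the redundancy of samples whose order has been erased. In Section V, we find the cost of one symbol's trajectory. In Section VI, we combine the two and show that if $V=o(\ln n)$ and $\ell/\ln\ln n\to\infty$, then

$$\hat R(n,V)=\left(\frac{2}{27}+o(1)\right)\frac{nV^2}{\ln^2(nV^3)}. \tag{1}$$

For the lower bound, the second condition can be relaxed to $\ell\to\infty$. As an example, a drift that lets probabilities at most double over the entire block raises the redundancy from $n^{1/3+o(1)}$ to order $n/\ln^2n$.

The following heuristic explains (1). Suppose that $k$ symbols appear about $N=n/k$ times each. A symbol's frequency costs $\frac12\ln N$ nats, its trajectory costs $(NV^2/2)^{1/3}$, and omitting its name saves about $\ln k$. In the relevant range $\ln(k/\sqrt N)\sim\ell$, so the total is

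$$\frac nN\left((NV^2/2)^{1/3}-\ell\right).$$

This is largest when the cube root equals $3\ell/2$, where it gives (1).

In Section VII, we show that for every fixed $\delta>0$, uniformly over $n^{-1/3+\delta}\le V\le n$, both $\overline R(n,V)$ and $\hat R(n,V)$ are

$$\Theta\!\left(n\ln\left(1+\frac{V^2}{\ln^2n}\right)\right).$$

This locates the drift at which each i.i.d. guarantee is lost.

| Guarantee | Holds if and only if |
|---|---|
| $\hat R=n^{1/3+o(1)}$, as in [2], [3] | $V\le n^{-1/3+o(1)}$ |
| $\hat R=O(\sqrt n)$, as in [1] | $V=O(n^{-1/4}\ln n)$ |
| $\hat R=o(n)$, or $\overline R=o(n)$ | $V=o(\ln n)$ |

In Section VIII, we note that one sequential encoder attains (1) without knowing $n$ or $V$. We do not determine the average-case constant or the logarithmic factors at $V=0$, and we make no claim of computational efficiency.

## III. Patterns and Drift

The pattern $\Psi(\overline x)$ of a string $\overline x$ replaces each symbol by its rank in order of first appearance. For example, $\Psi(\textit{drifted})=1234561$. Equivalently, a pattern of length $n$ is a partition of $[n]=\{1,\ldots,n\}$.

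A *source* is a product distribution $p=p_1\times\cdots\times p_n$ over any finite or countable alphabet. It has *drift at most $V$* if for every symbol $a$

$$p_{t'}(a)\le e^{V/n}p_t(a)\qquad\text{whenever }|t-t'|=1.$$

Let $\mathcal D_V^n$ be the collection of these sources, so that $\mathcal D_0^n$ consists of the i.i.d. ones. Writing $p(\overline\psi)$ for the probability of the pattern $\overline\psi$, let

$$\hat R(n,V)=\inf_q\sup_{p\in\mathcal D_V^n}\max_{\overline\psi}\ln\frac{p(\overline\psi)}{q(\overline\psi)},\qquad
\overline R(n,V)=\inf_q\sup_{p\in\mathcal D_V^n}\sum_{\overline\psi}p(\overline\psi)\ln\frac{p(\overline\psi)}{q(\overline\psi)},$$

where $q$ ranges over distributions on patterns. Both quantities are nondecreasing in $V$, and $\overline R\le\hat R$. By Shtarkov's theorem [9],

$$\hat R(n,V)=\ln\sum_{\overline\psi}\sup_{p\in\mathcal D_V^n}p(\overline\psi). \tag{2}$$

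The letter $c$ denotes positive absolute constants that may change between occurrences. Asymptotic notation may depend on a fixed parameter $\delta$.

If $\ell\to\infty$ and $V=o(\ln n)$, then eventually $\ell\le2\ln n$ and $nV^2\ge n^{1/3}$. Also, $\ell\ge\ln n$ whenever $V\ge1$. Hence

$$V=o(\ell),\qquad \ln n+V\sqrt{n\ell^3}=o(nV^2/\ell^2). \tag{3}$$

## IV. Preliminaries

### A. Shtarkov Integrals and Tracks

The *Shtarkov integral* of a finite family $\mathcal F$ of densities is $S(\mathcal F)=\int\max_{f\in\mathcal F}f$. For an infinite family, it is the supremum over finite subfamilies. It is subadditive under unions and multiplicative under products. It does not increase when the observation is replaced by a function of it. In particular, for i.i.d. draws it is nondecreasing in the number of draws.

A *track* is a finite subset $x$ of $(0,1]$. It represents the times at which one symbol appears. Tracks with $N$ points carry Lebesgue measure on $\{s_1<\cdots<s_N\}$, and the empty track has measure one. The Poisson process with intensity $\lambda(s)$ has density

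$$f_\lambda(x)=e^{-|\lambda|}\prod_{s\in x}\lambda(s),$$

where $|\lambda|=\int_0^1\lambda$ is its *mass*. Given their number, its points are i.i.d. with density $\lambda/|\lambda|$.

Write ${\rm Poi}(\mu;N)=e^{-\mu}\mu^N/N!$, and note that

$$e^{\beta N}{\rm Poi}(\mu;N)=e^{(e^\beta-1)\mu}\,{\rm Poi}(e^\beta\mu;N). \tag{4}$$

*Lemma 1:* For $0\le\mu_0\le\mu_1$,

$$\sum_N\sup_{\mu_0\le\mu\le\mu_1}{\rm Poi}(\mu;N)\le1+\sqrt{\mu_1}-\sqrt{\mu_0}.$$

*Proof:* Each supremum is at most the value at $\mu_0$ plus the integral of the positive part of the derivative. At $\mu$, these positive parts sum to $E(N-\mu)_+/\mu\le1/(2\sqrt\mu)$, where $N$ is Poisson with mean $\mu$. □

### B. Lipschitz Functions in White Noise

Let $\mathcal K$ consist of the 1-Lipschitz functions on $[0,1]$ with $u(0)=0$, and $\mathcal K^\circ$ of those with $\int u=0$. For a Brownian motion $B$, let

$$W(\sigma)=E\sup_{u\in\mathcal K}\exp\left(\sqrt\sigma\int u\,dB-\frac\sigma2\|u\|_2^2\right),$$

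and define $W^\circ(\sigma)$ likewise from $\mathcal K^\circ$. The next lemma combines known results.

*Lemma 2:* For all $\sigma\ge0$,

$$W^\circ(\sigma)\le W(\sigma)\qquad\text{and}\qquad\left|\ln W(\sigma)-(\sigma/2)^{1/3}\right|\le c.$$

*Proof:* For a compact convex set on which the Gaussian process is bounded, the expectation above equals $\sum_{k\ge0}(\sigma/2\pi)^{k/2}\,{\rm iv}_k$, where ${\rm iv}_k$ is the set's $k$th intrinsic volume. See Vitale [10], and Mourtada [11], who connected this identity to universal coding. Kabluchko and Zaporozhets [12, Theorem 1.4] proved that

$${\rm iv}_k(\mathcal K)=\frac{\pi^{k/2}}{\Gamma(\frac{3k}2+1)},\qquad{\rm iv}_k(\mathcal K^\circ)=\frac{\pi^{(k+1)/2}}{2\Gamma(\frac{3k}2+\frac32)}.$$

By log-convexity of $\Gamma$, the second is at most the first. With $y=(\sigma/2)^{1/3}$, we get $W(\sigma)=\sum_ky^{3k/2}/\Gamma(\frac{3k}2+1)$. This Mittag-Leffler function is positive, continuous, and asymptotic to $\frac23e^y$ [13]. □

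The constant in (1) enters through the arithmetic-geometric mean inequality: for all $y>0$,

$$\left(\frac\sigma2\right)^{1/3}\le\frac y2+\frac y2+\frac{2\sigma}{27y^2}. \tag{5}$$

### C. Permutation Mixtures

For a finite family $\mathcal F$ of densities, let $\mathcal F^{[k]}$ consist of the densities

$$\frac1{k!}\sum_{\pi}\prod_{i=1}^kf_{\pi(i)}(x_i),\qquad f_1,\ldots,f_k\in\mathcal F, \tag{6}$$

where $\pi$ ranges over permutations of $[k]$. We set $S(\mathcal F^{[0]})=1$. Let $\hat f$ and $\check f$ be the pointwise maximum and minimum of $\mathcal F$, and let

$$\Delta(\mathcal F)=\int\frac{(\hat f-\check f)^2}{\hat f}\le S(\mathcal F).$$

Han and Niles-Weed [14] compared such mixtures with i.i.d. distributions in $\chi^2$ divergence and mutual information. We need a pointwise comparison. It uses Bregman's inequality [15], whose extension to real matrices is well known [16], and a logarithmic form of Maurey's sampling argument [17].

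*Lemma 3:* For all integers $k,M\ge1$,

$$\ln S(\mathcal F^{[k]})\le M\ln|\mathcal F|+k\ln\left(1+\frac{4\Delta(\mathcal F)}M+\frac{2+\ln k}kS(\mathcal F)\right).$$

*Proof:* Bregman's inequality bounds the permanent of a $k\times k$ zero-one matrix with positive row sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$. Since $r!\le e\sqrt r(r/e)^r$, every zero-one matrix satisfies

$${\rm per}\,A\le\prod_i\frac{r_i+2+\ln k}e.$$

Both sides are affine in each entry, so this holds for all entries in $[0,1]$.

We may assume that every $\hat f(x_i)$ is positive. Take $A_{ia}=f_a(x_i)/\hat f(x_i)$ and use $k!\ge(k/e)^k$. Then (6) is at most

$$\prod_i\left(\bar f(x_i)+\theta\hat f(x_i)\right),\qquad\text{where }\ \bar f=\frac1k\sum_af_a,\quad\theta=\frac{2+\ln k}k. \tag{7}$$

Draw $g_1,\ldots,g_M$ independently and uniformly from $f_1,\ldots,f_k$. Fix $x$, and put $l=\check f(x)$, $u=\hat f(x)$, $m=\bar f(x)$, and $Y_j=g_j(x)$. Let

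$$b=\frac{4(u-l)^2}{Mu},\qquad Z=b+\frac1M\sum_{j=1}^MY_j.$$

We claim that $E[m/Z]\le1$.

If $l<u/2$, then $b\ge u/M$. Let $Y_0$ be a further independent copy of $Y_1$, and set $0/0=0$. By exchangeability,

$$E\frac mZ\le M\,E\frac{Y_0}{Y_0+\cdots+Y_M}\le1.$$

If $l\ge u/2$, then $Z\ge l$ and ${\rm Var}(Z)\le bl$. With $z=EZ=m+b$, the identity

$$\frac1Z=\frac1z-\frac{Z-z}{z^2}+\frac{(Z-z)^2}{z^2Z}$$

gives $E[m/Z]\le(z-b)(z+b)/z^2\le1$. This proves the claim.

Jensen's inequality now gives $E\ln Z\ge\ln m$. Since $y\mapsto\ln(e^y+\theta u)$ is convex and increasing, $E\ln(Z+\theta u)\ge\ln(m+\theta u)$. Sum this over $x=x_1,\ldots,x_k$. It follows that, for some choice of $g_1,\ldots,g_M$, (7) is at most

$$\prod_i\left(\frac1M\sum_jg_j+\frac{4(\hat f-\check f)^2}{M\hat f}+\theta\hat f\right)(x_i).$$

Sum over the $|\mathcal F|^M$ possible choices and integrate. □

## V. The Redundancy of a Single Symbol

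We show that the trajectory of a symbol appearing $N$ times costs about $(NV^2/2)^{1/3}$ nats. Because $V$ may be unbounded, we apply the Gaussian approximation only on short intervals.

Let $\mathcal U(v,\kappa)$ consist of the left-continuous functions $\phi$ on $(0,1]$ whose variation on every interval $I$ is at most $v(|I|+\kappa)$. For $\kappa=0$ these are the $v$-Lipschitz functions. A small $\kappa>0$ leaves room for rounding. Let $C(N;v,\kappa)$ be the Shtarkov integral for $N$ i.i.d. draws from the densities $e^\phi/\int e^\phi$, with $\phi\in\mathcal U(v,\kappa)$.

### A. Upper Bound

*Lemma 4:*

(a) If $v,\kappa\le1$, then $\ln C(N;v,\kappa)\le c+cNv^2$ for all $N$.

(b) For every $A$ there is $\tau>0$ such that, if $v,\kappa\le\tau$ and $Nv^2\le A$, then $\ln C(N;v,\kappa)\le(Nv^2/2)^{1/3}+c$.

*Proof:* We may take $\phi=vu$, where $u\in\mathcal U(1,\kappa)$ and $\int u=0$. Then $|u|$ and the variation of $u$ are at most 2. Put $\sigma=Nv^2$, and let $B_N(s)=\sqrt N(F_N(s)-s)$ be the empirical process of $N$ uniform points. Integration by parts gives

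$$C(N;v,\kappa)=E\sup_u\exp\left(-\sqrt\sigma\int B_N\,du-N\ln\int e^{vu}\right).$$

By Jensen's inequality $\int e^{vu}\ge1$, so the exponent is at most $2\sqrt\sigma\|B_N\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality [18], $\Pr(\|B_N\|_\infty>y)\le2e^{-2y^2}$, proves (a). It also gives uniform integrability when $\sigma$ is bounded.

For (b), by compactness it suffices to consider sequences with $v,\kappa\to0$ and $\sigma\to\sigma_0<\infty$. If $\sigma_0=0$, use (a). Otherwise $N\to\infty$, and uniformly in $u$,

$$N\ln\int e^{vu}=\frac{\sigma_0}2\|u\|_2^2+o(1).$$

By Donsker's and Skorokhod's theorems, we may assume that $B_N$ converges uniformly, almost surely, to a Brownian bridge $B^\circ$. By Helly's theorem, every sequence of near-maximizers has a subsequence converging pointwise to some $u\in\mathcal K^\circ$. Their variations are bounded, so along this subsequence the exponent converges to

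$$-\sqrt{\sigma_0}\int B^\circ du-\frac{\sigma_0}2\|u\|_2^2.$$

Writing $B^\circ(s)=B(s)-sB(1)$, we have $-\int B^\circ du=\int u\,dB$. Hence $\limsup C\le W^\circ(\sigma_0)$, and Lemma 2 applies. □

The next lemma joins short intervals. It is essential that its overhead contains no term of order $\ln N$, since such a term would alter (1).

*Lemma 5:* Let $L\ge1$ be an integer with $v\le L$ and $\kappa L\le1$, and let $0\le\beta\le1$. If $\ln C(N;v/L,\kappa L)\le\alpha+\beta N$ for all $N$, then for all $N$

$$\ln C(N;v,\kappa)\le L\alpha+(e^\beta-1)N+cL\ln\left(2+\frac{Nv^2}{L^3}\right).$$

*Proof:* The case $N=0$ is immediate. For $N\ge1$, let $\mathcal F$ consist of the densities $f_\lambda$ with $\ln\lambda\in\mathcal U(v,\kappa)$ and $|\lambda|=N$. A Poisson variable with mean $N$ is at least $N$ with probability at least $1/2$. Since $C$ is nondecreasing in the number of draws, $C(N;v,\kappa)\le2S(\mathcal F)$.

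Divide $(0,1]$ into $L$ equal intervals. Let $\Lambda_j$ be the mass of $\lambda$ on the $j$th, and let $z_j=\lfloor\sqrt{\Lambda_j}\rfloor$. We first count the possible vectors $z$.

Adjacent masses differ by a factor of at most $e^{2v/L}$. Hence, with $\sigma=Nv^2/L^3$,

$$\sum_{j<L}|z_{j+1}-z_j|\le L+\frac{2v}L\sum_j\sqrt{\Lambda_j}\le L(1+2\sqrt\sigma).$$

There are therefore at most $(c(1+\sqrt\sigma))^L$ difference sequences. Also, $\sqrt N-\sqrt L\le\|z\|_2\le\sqrt N$, and adding one to all coordinates of a nonnegative vector raises its norm by at least one. So each difference sequence arises from at most $1+\sqrt L$ vectors $z$.

Now fix $z$. Let $\lambda_j$ and $x_j$ be the restrictions of $\lambda$ and $x$ to the $j$th interval, and write

$$f_\lambda(x)=e^{(e^\beta-1)N}\prod_je^{-(e^\beta-1)\Lambda_j}f_{\lambda_j}(x_j).$$

After rescaling time, $\ln\lambda_j\in\mathcal U(v/L,\kappa L)$. By the hypothesis, (4), and Lemma 1, the supremum of the $j$th factor has integral at most

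$$e^\alpha\sum_M\ \sup_{z_j\le\sqrt\Lambda\le z_j+1}{\rm Poi}(e^\beta\Lambda;M)\le3e^\alpha.$$

Multiply over $j$ and sum over $z$. □

*Lemma 6:* Fix $\delta>0$, and let $h\to\infty$, $V/h\to0$, and $\kappa h\to0$. Then eventually, for all $N$,

$$\ln C(N;V,\kappa)\le h+(1+\delta)\frac{2NV^2}{27h^2}.$$

*Proof:* Fix $y\ge1$. We first show that for sufficiently small $v,\kappa'$ and all $N$,

$$\ln C(N;v,\kappa')\le y+c+\frac{2Nv^2}{27y^2}. \tag{8}$$

For any fixed $L_0$ and small $v,\kappa'$, Lemmas 4(a) and 5 bound the left side by

$$cNv^2/L_0^2+cL_0\ln(2+Nv^2).$$

Choosing first $L_0$ and then $A$ large in terms of $y$ proves (8) for $Nv^2>A$. For $Nv^2\le A$, use Lemma 4(b) and (5).

Next let $y'=y+c_1\ln(2+y^3)$, with $c_1$ a large absolute constant, and let $L=\lfloor h/y'\rfloor$. Then $V/L\to0$ and $\kappa L\to0$, so (8) supplies the hypothesis of Lemma 5, with $\beta\to0$. Using $\ln(2+\sigma)\le\ln(2+y^3)+\sigma/y^3$, we obtain

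$$\ln C(N;V,\kappa)\le Ly'+\left(\frac2{27}+\frac cy+o(1)\right)\frac{NV^2}{(Ly)^2}.$$

Here $Ly'\le h$ and $Ly\sim hy/y'$. Since $y/y'\to1$ as $y$ grows, a large fixed $y$ proves the lemma. □

### B. Lower Bound

For the lower bound we use densities on the circle $\mathbb R/\mathbb Z$, so that they can later be rotated.

*Lemma 7:* Fix $\delta>0$, and let $NV^2\to\infty$ and $V/N\to0$. Eventually there is a finite family $\mathcal G$ of densities on the circle such that:

- every $g\in\mathcal G$ is at most 2, and $\ln g$ is $V$-Lipschitz;
- $\ln|\mathcal G|=O((NV^2)^{1/3})$;
- the Shtarkov integral $C_{\mathcal G}(N)$ for $N$ draws satisfies $\ln C_{\mathcal G}(N)\ge(1-\delta)(NV^2/2)^{1/3}$.

*Proof:* Fix a large $\sigma$ and a small $\eta>0$, and set

$$\mu=(1-\eta)N,\qquad L=\lfloor(\mu V^2/\sigma)^{1/3}\rfloor,\qquad m=\mu/L,\qquad v=\sqrt{\sigma/m}.$$

Then $L\to\infty$ and $v\le V/L\to0$.

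By symmetry, restricting the supremum in $W(\sigma)$ to $u(1)\ge0$ leaves at least $W(\sigma)/2$. Choose a finite set $\mathcal K_+$ of such functions that leaves at least $W(\sigma)/3$, and let $\mathcal K_-=-\mathcal K_+$.

Let $|w|\le v$. Under the constant intensity $me^w$, the log-likelihood ratio of the intensity $me^{w+vu}$ is

$$v\sum_{s\in x}u(s)-me^w\int(e^{vu}-1).$$

By the central limit theorem, these finitely many variables converge jointly to $\sqrt\sigma\int u\,dB-\sigma\|u\|_2^2/2$, along any sequence of such $w$. By Fatou's lemma, the intensities $\{me^{w+vu}:u\in\mathcal K_+\}$ eventually have Shtarkov integral at least $W(\sigma)/4$, uniformly in $w$. The same holds for $\mathcal K_-$.

Construct $\phi$ on $L$ equal intervals, starting from $\phi(0)=0$. On each of the first $L-1$ intervals, if its initial value is $w$, let it follow a time-rescaled copy of $w+vu$. Here $u$ is any member of $\mathcal K_-$ if $w\ge0$, and of $\mathcal K_+$ otherwise. On the last interval, let $\phi$ return linearly to zero.

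All endpoint values lie in $[-v,v]$. Thus $|\phi|\le2v$, and $\phi$ is $V$-Lipschitz on the circle. There are at most $|\mathcal K_+|^L$ such functions. Let $\mathcal G$ consist of the densities $e^\phi/\int e^\phi$. They are bounded by $e^{4v}$, so the first two properties hold.

Given a track, choose the most likely $u$ on each interval in turn. Integrating from the last interval to the first shows that the intensities $\mu e^\phi$ have Shtarkov integral at least $(W(\sigma)/4)^{L-1}$.

On the other hand, their masses lie in $[\mu e^{-2v},\mu e^{2v}]$, and for all $M$,

$$C_{\mathcal G}(M)\le C_{\mathcal G}(N)\left(1+e^{4v(M-N)}\right).$$

Eventually $(e^{4v}-1)\mu e^{2v}\le4vN$. By (4) and Lemma 1, the same Shtarkov integral is therefore at most $c(1+v\sqrt\mu)C_{\mathcal G}(N)$. Since $v\sqrt\mu=\sqrt{\sigma L}$, Lemma 2 yields

$$\ln C_{\mathcal G}(N)\ge(L-1)\left((\sigma/2)^{1/3}-c\right)-O(\ln L).$$

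Take $\sigma$ large and $\eta$ small in terms of $\delta$. □

## VI. Worst Case Redundancy

We now prove (1).

### A. Upper Bound

We first reduce the problem to a finite collection of Poisson intensities. Poisson sampling and the grouping of symbols by probability were used for i.i.d. patterns in [2].

Assume that $V\le\ln n$ and $n$ is large. Let $D=\lceil\ln^3n\rceil$ and $r=\lceil n/D\rceil$, and divide $[Dr]$ into $D$ groups of $r$ consecutive integers. A *staircase* is an intensity of the form

$$\lambda(s)=\exp\left(\phi_0+\frac{rV}n\sum_{i=1}^D\xi_i\mathbf 1\{s>t_i/n\}\right),$$

where $t_i$ lies in the $i$th group, $\xi_i=\pm1$, and $\phi_0\in[-4\ln n,1+\ln n]$ is a multiple of $1/n$.

There are at most $\exp(c\ln^4n)$ staircases, and their values lie in $[n^{-6},n^4]$. Their logarithms have variation at most $2V$. They also belong to $\mathcal U(V,4/D)$, since an interval $I$ contains jumps from at most $n|I|/r+2$ groups.

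*Lemma 8:* Partition the densities $f_\lambda$ of the staircases into families $\mathcal F_j$, and suppose that the staircases in $\mathcal F_j$ have mass at least $\mu_j$. For $0\le\gamma\le1$, let

$$\Xi=\prod_j\sum_{k=0}^{n^6}e^{-\gamma k\mu_j}S(\mathcal F_j^{[k]}).$$

Then

$$\hat R(n,V)\le\gamma n+\ln\Xi+c\left(\frac{nV^2}D+V\sqrt n+\ln n\right).$$

*Proof:* Given intensities $(\lambda_a)$ and an unordered collection $\mathbf x=\{x_1,\ldots,x_m\}$ of nonempty tracks, let

$$P(\mathbf x)=\sum_{a_1,\ldots,a_m\ \rm distinct}\ \prod_{i=1}^m\prod_{s\in x_i}\lambda_{a_i}(s).$$

For finitely many independent Poisson processes, $e^{-\sum_a|\lambda_a|}P$ is the density of the collection of their nonempty tracks. A collection with $n$ points in all is specified by a pattern $\overline\psi$ and times $s_1<\cdots<s_n$. On such collections, the reference measure is counting measure times Lebesgue measure.

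*Passing to continuous time.* For $p\in\mathcal D_V^n$, let $\lambda_a(s)=np_{\lceil ns\rceil}(a)$. These intensities are constant on cells of length $1/n$ and change by a factor of at most $e^{V/n}$ between adjacent cells. Call such intensities *admissible*. We have

$$P(\overline\psi,s)\ge n^np(\overline\psi)\exp\Big(-V-V\sum_t|s_t-t/n|\Big).$$

Furthermore,

$$\sum_t|s_t-t/n|=\int_0^1\big|\#\{t:s_t\le s\}-\lfloor ns\rfloor\big|\,ds. \tag{9}$$

For uniform order statistics, (9) has mean at most $1+\sqrt n$. By Jensen's inequality,

$$\int P(\overline\psi,s)\,ds\ge\frac{n^n}{n!}e^{-3V\sqrt n}\,p(\overline\psi). \tag{10}$$

*Removing very rare symbols.* Call $a$ rare if $\max\lambda_a\le n^{-3}$, and let $g\le n$ be the sum of the rare intensities. Replace the rare intensities by $n^2+n$ copies of $g/n^2+n^{-3}$ and $n$ copies of the constant $1/n$.

This does not decrease $P$ on collections with $n$ points. To see this, fix which tracks are assigned to rare symbols, and drop the requirement that those symbols be distinct. A track $\{s\}$ then contributes $g(s)$, and a track with $j\ge2$ points contributes at most $n\cdot n^{-3(j-1)}\le n^{-j}$. After the replacement, each one-point track can use at least $n^2$ unused copies of the first kind. Each longer track can use an unused copy of the second kind.

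The new intensities are admissible, take values in $[n^{-4},n]$, and have total mass at most $n+4$. Hence there are at most $n^6$ of them.

*Rounding.* Let $\lambda$ be one of these intensities. Let $d_t$ be the jump of $\ln\lambda$ at $t/n$, with $d_t=0$ for $t\ge n$. Form a random staircase $\tilde\lambda$ as follows. Round $\ln\lambda(0+)$ up to a multiple of $1/n$. Independently for each group, choose $t_i$ uniformly, and then choose $\xi_i$ with conditional mean $nd_{t_i}/V$.

For every $s$, we have $0\le E\ln\tilde\lambda(s)-\ln\lambda(s)\le1/n$. Each of the $D$ random terms is bounded by $2V/D$ in absolute value. Hoeffding's lemma therefore gives

$$E|\tilde\lambda|\le e^\eta|\lambda|,\qquad\text{where }\eta=\frac1n+\frac{2V^2}D.$$

By Jensen's inequality, for every track $x$, including the empty one,

$$f_\lambda(x)\le e^{((1+\gamma)e^\eta-1)|\lambda|}\,E\left[e^{-\gamma|\tilde\lambda|}f_{\tilde\lambda}(x)\right]. \tag{11}$$

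*Summation.* For each list of at most $n^6$ staircases, multiply its density at $\mathbf x$ by $\exp(-\gamma\cdot\text{total mass})$. Let $\Phi(\mathbf x)$ be the largest of these values. Rounding all intensities independently and using (11), we obtain, for every source and every collection with $n$ points,

$$P(\mathbf x)\le e^{(1+\gamma)e^\eta(n+4)}\,\Phi(\mathbf x). \tag{12}$$

Suppose that a list has $k_j$ members in $\mathcal F_j$. Randomly permuting the tracks within each family does not change the unordered collection. The collection is thus a function of an observation whose density lies in $\prod_j\mathcal F_j^{[k_j]}$. Summing over the vectors $(k_j)$ gives $\int\Phi\le\Xi$.

Combine this with (2), (10), (12), and $n!\le e\sqrt n(n/e)^n$. □

We now choose the families. Let $w=\min(V,1)$, and set

$$\mu_0=n^{-6},\qquad\mu_{j+1}=\mu_j+\min(w\mu_j,\sqrt{\mu_j}).$$

Let $\mathcal F_j$ correspond to the staircases with mass in $[\mu_j,\mu_{j+1})$, omitting empty families. The next lemma shows that when $\mu_j$ is small, the members of $\mathcal F_j$ are close to each other.

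*Lemma 9:* For every $j$,

$$\Delta(\mathcal F_j)\le c\,\mu_jV^2e^{20V}S(\mathcal F_j).$$

*Proof:* Write $\mu=\mu_j$ and $\zeta=\mu V^2e^{20V}$. Since $\Delta\le S$ and $S\ge1$, it suffices to show that $\Delta\le c\zeta$ when $\zeta\le1$.

For $f_\lambda\in\mathcal F_j$, the function $\phi=\ln(\lambda/\mu)$ has variation at most $2V$ and satisfies $|\phi|\le3V$. Under the constant intensity $\mu$, let $H(s)=|x\cap(0,s]|-\mu s$ and $H^*=\sup|H|$. Integration by parts gives

$$\left|\ln\frac{f_\lambda}{f_\mu}\right|=\left|\int\phi\,dH-\mu\int(e^\phi-1-\phi)\right|\le5VH^*+5\zeta.$$

For $u\ge l$, the expression $(u-l)^2/u$ increases in $u$ and decreases in $l$. Consequently,

$$\Delta\le4E\sinh^2(5VH^*+5\zeta)\le4E\sinh^2(10VH^*)+4\sinh^2(10\zeta).$$

Doob's $L^2$ inequality for the submartingale $\sinh(10V|H(s)|)$ gives

$$E\sinh^2(10VH^*)\le2\big(E\cosh(20VH(1))-1\big)\le2(e^{200\zeta}-1).$$

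Both contributions are at most $c\zeta$ for $\zeta\le1$. □

*Theorem 10:* If $V=o(\ln n)$ and $\ell/\ln\ln n\to\infty$, then

$$\hat R(n,V)\le\left(\frac2{27}+o(1)\right)\frac{nV^2}{\ell^2}.$$

*Proof:* Fix $0<\delta<1/2$, and set

$$h=(1-\delta)\ell,\qquad b=(1+\delta)\frac{2V^2}{27h^2},\qquad\gamma=(1+2\delta)b,\qquad M=\lceil e^{(1-\delta/2)\ell}\rceil.$$

By (3), $b\to0$. Lemma 6 gives $C(N;V,4/D)\le e^{h+bN}$ for all $N$.

We have $\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\le1/2$ and $\mu_{j+1}\le(1+\delta/2)\mu_j+1/\delta$. Hence (4) and Lemma 1 imply that for large $n$ and all $j$,

$$S(\mathcal F_j)\le3e^{h+(1+\delta)b\mu_j}. \tag{13}$$

We show that $\ln\Xi=o(nV^2/\ell^2)$.

First consider the families with $\mu_j\ge(\ln^4n)/V^2$. For these, $\delta b\mu_j\ge c\delta\ln^2n$, so (13) gives $e^{-\gamma\mu_j}S(\mathcal F_j)\le n^{-4}$. There are $O(n^2)$ families in all, and $S(\mathcal F_j^{[k]})\le S(\mathcal F_j)^k$. These families therefore contribute $o(1)$ to $\ln\Xi$.

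There are $O((\ln^2n)/w)$ remaining families. Indeed, $O((\ln n)/w)$ steps multiply $\mu_j$ by $1+w$, and every other step raises $\sqrt{\mu_j}$ by at least $1/3$.

For each remaining family, insert Lemma 9 and (13) into Lemma 3. Take the factor $e^{(1+\delta)b\mu_j}\ge1$ out of the logarithm and use $\ln(1+y)\le y$. For $1\le k\le n^6$, this gives

$$\ln S(\mathcal F_j^{[k]})\le cM\ln^4n+(1+\delta)bk\mu_j+ck\mu_jV^2\frac{e^{20V+h}}M+3e^h(2+\ln k).$$

Since $V=o(\ell)$, we have $e^{20V+h}/M\le e^{20V-\delta\ell/2}=o(\ell^{-2})$. The third term is thus eventually at most $\delta bk\mu_j$, and

$$\ln S(\mathcal F_j^{[k]})\le\gamma k\mu_j+cM\ln^4n.$$

It follows that

$$\ln\Xi=O\left(\frac{M\ln^6n}w\right)=O\left(nV^2e^{-\delta\ell/2}\ln^7n\right)=o\left(\frac{nV^2}{\ell^2}\right),$$

where the last step uses $\ell/\ln\ln n\to\infty$.

By (3) and the choice of $D$, the error term in Lemma 8 is also $o(nV^2/\ell^2)$. Hence $\hat R(n,V)\le(1+o(1))\gamma n$. Let $\delta\to0$. □

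### B. Lower Bound

A pattern belongs to at most $k!$ strings over $[k]$. As in [4], [5], it follows that

$$\hat R(n,V)\ge\ln\sum_{\overline x\in[k]^n}\sup_{p\in\mathcal D_V^n}p(\overline x)-\ln k!. \tag{14}$$

We would like to fit a separate trajectory to each symbol. However, the probabilities must sum to one at every time, and normalizing them could double the drift. Independent random rotations make the normalizing factor almost constant.

*Theorem 11:* If $V=o(\ln n)$ and $\ell\to\infty$, then

$$\hat R(n,V)\ge\left(\frac2{27}-o(1)\right)\frac{nV^2}{\ell^2}.$$

*Proof:* Fix $0<\delta<1/6$, and let

$$N=\left\lceil\frac{27\ell^3}{4V^2}\right\rceil,\qquad k=\left\lfloor\frac n{(1+\delta)N}\right\rfloor.$$

By (3), $N\to\infty$ and $V/N\to0$. Also, $k\ge n^{1/4}$ eventually, and

$$k\ell\sim\frac{4nV^2}{27(1+\delta)\ell^2},\qquad\ln\frac k{\sqrt N}\sim\ell. \tag{15}$$

*The frequencies.* Consider the types $(N_1,\ldots,N_k)$ with sum $n$ and $N\le N_a\le2N$. Such a type is obtained from the most nearly uniform one by adding any zero-sum integer vector with entries of magnitude at most $\lfloor\delta N/2\rfloor$. Zero is the most frequent sum among vectors with such entries, so there are at least $(\delta N/2)^k/(n+1)$ types.

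For each type, let $\pi$ be the i.i.d. source with $\pi_a=N_a/n\le2/k$. By Stirling's formula, $\pi$ gives the type class probability at least $(e\sqrt{2N})^{-k}$. Let

$$\rho(\overline x)=\ln\sup_{p\in\mathcal D_V^n}\frac{p(\overline x)}{\pi(\overline x)}\ge0.$$

We show that if $\overline X$ is uniform on the type class, then, uniformly over these types,

$$\ln Ee^{\rho(\overline X)}\ge\left(\tfrac32-3\delta-o(1)\right)k\ell. \tag{16}$$

Given (16), summing over the types in (14) yields

$$\hat R(n,V)\ge\left(\tfrac32-3\delta-o(1)\right)k\ell-k\ln\frac k{\sqrt N}-O(k).$$

The theorem then follows from (15) as $\delta\to0$.

*The trajectories.* Give each symbol $a$ a list of $N_a$ points in $(0,1]$. Sort all the points as $s_1<\cdots<s_n$, and let $X_t$ be the owner of $s_t$. Under the distribution $U$ that makes all points independent and uniform, $\overline X$ is uniform on the type class.

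We define a second distribution $Q$ on the points. Take $\mathcal G$ from Lemma 7, with $(1-\delta)V$ in place of $V$. Then

$$\ln C_{\mathcal G}(N_a)\ge\ln C_{\mathcal G}(N)\ge\left(\tfrac32-3\delta\right)\ell.$$

Independently for each $a$, draw its points $(y_i)$ from the density $\max_{g\in\mathcal G}\prod_ig(y_i)/C_{\mathcal G}(N_a)$, and let $g_a$ attain the maximum. Then rotate both the points and $g_a$ by the same uniformly random amount.

Before the rotation, the expectation of $\sum_i\ln g_a(y_i)$ minus the divergence of the points from uniform equals $\ln C_{\mathcal G}(N_a)$. The rotation preserves the first quantity and, by convexity, does not increase the second. Hence

$$E_Q\sum_t\ln g_{X_t}(s_t)-{\rm KL}(Q\|U)\ge\left(\tfrac32-3\delta\right)k\ell. \tag{17}$$

Define

$$Z(s)=\sum_a\pi_ag_a(s),\qquad p_t(a)=\frac{\pi_ag_a(t/n)}{Z(t/n)}.$$

Both $\ln g_a$ and $\ln Z$ are $V$-Lipschitz. Therefore $\ln(p(\overline X)/\pi(\overline X))$ is at least

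$$T\stackrel{\rm def}{=}\sum_t\ln g_{X_t}(s_t)-\sum_t(Z(s_t)-1)-2V\sum_t|s_t-t/n|.$$

Since $T\le2n$ and $\rho\ge0$,

$$\rho(\overline X)\ge T-2n\,\mathbf 1\{p\notin\mathcal D_V^n\}. \tag{18}$$

We bound the three subtracted terms in expectation under $Q$.

*The drift.* The rotations make $Eg_a(s)=1$ for every $s$. Thus $Z(t/n)-1$ is a sum of $k$ independent centered terms bounded by $2/k$. Similarly, $Z((t+1)/n)-Z(t/n)$ is a sum of $k$ independent centered terms bounded by $4V/(kn)$.

By Hoeffding's inequality, except with probability $4ne^{-c\delta^2k}$, all the values $Z(t/n)$ are at least $1/2$ and all these increments have magnitude at most $\delta V/(2n)$. Normalization then adds at most $\delta V$ to the drift, so $p\in\mathcal D_V^n$. The last term of (18) therefore has mean $o(1)$.

*The normalization.* Each $g_a$ is $2V$-Lipschitz on the circle and equals one somewhere, so $|g_a-1|\le V$. At a point owned by $a$, the terms $\pi_{a'}(g_{a'}-1)$ with $a'\ne a$ have mean zero, by independence. Thus

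$$E_Q\sum_t(Z(s_t)-1)\le\frac{2nV}k=O\left(\frac{\ell^3}V\right)=O(\ell^5e^{-\ell})\,k\ell=o(k\ell).$$

*The times.* Before rotation, the density of the points of $a$ is at most $\sum_{g\in\mathcal G}\prod_ig(y_i)$. For every arc $I$, Hoeffding's inequality therefore gives

$$\Pr\Big(\big|\#\{i:y_i\in I\}-N_a|I|\big|>N_aV+z\Big)\le2|\mathcal G|e^{-2z^2/N_a}.$$

After rotation, the number of these points in $(0,s]$ has mean $N_as$ and variance $O(N^2V^2+N\ell)=O(N\ell^3)$. By independence over $a$, (9), and (3),

$$V\,E_Q\sum_t|s_t-t/n|=O(V\sqrt{n\ell^3})=o(k\ell).$$

Finally, Jensen's inequality gives $\ln E_Ue^\rho\ge E_Q\rho-{\rm KL}(Q\|U)$. Together with (17), (18), and the three estimates, this proves (16). □

## VII. Average-Case Redundancy and Large Drift

We now determine the order of both redundancies for $n^{-1/3+\delta}\le V\le n$.

### A. Upper Bound

For large drift it is enough to count profiles as in [1], using the multidimensional partitions of [6].

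*Lemma 12:* For $n\ge3$ and $0<V\le n$,

$$\hat R(n,V)\le n\ln\left(1+\frac V{\ln n}\right)+cn.$$

*Proof:* Divide $[n]$ into $d=\lceil V\rceil$ segments of length at most $\lceil n/d\rceil$. Replace each $p_t$ by the first distribution in its segment. The resulting source $p'$ satisfies $p(\overline\psi)\le e^np'(\overline\psi)$.

Associate with each symbol of a pattern its vector of $d$ segment counts. Patterns with the same multiset of vectors have the same probability under $p'$. The Shtarkov sum of the sources $p'$ is therefore at most the number $J$ of such multisets. For $0<z\le1/2$,

$$Jz^n\le\prod_{m\in\mathbb Z_{\ge0}^d\setminus\{0\}}\left(1-z^{\|m\|_1}\right)^{-1}\le\exp\left(2(1-z)^{-d}\right)\le\exp(2e^{2zd}).$$

Taking $z=\ln n/(2d+2\ln n)$ gives $\ln J\le2n+n\ln(2+2d/\ln n)$. □

### B. Lower Bounds

Suppose that a source in $\mathcal D_V^n$ over $K$ symbols is selected by independent random variables $\xi=(\xi_i)$. Average redundancy is at least the mutual information $I(\xi;\Psi(\overline X))$, and each pattern belongs to at most $K!$ strings. Hence

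$$\overline R(n,V)\ge I(\xi;\overline X)-\ln K!\ge\sum_iI(\xi_i;\overline X)-K\ln K. \tag{19}$$

*Lemma 13:* For large $n$ and $n^{-1/3}\le V\le\ln n$,

$$\overline R(n,V)\ge\frac{cnV^2}{\ln^2n}.$$

*Proof:* For a constant $A\ge1$ chosen below, let

$$L=\lceil A\ln n\rceil,\qquad r=\lfloor n/L\rfloor,\qquad k=\lfloor nV^2/L^3\rfloor.$$

Use $k$ pairs of symbols and $L$ segments of length $r$. Any remaining positions have the uniform distribution. For each pair and segment, choose an independent uniform sign $\xi$. At position $i$ of the segment, give the members of the pair the probabilities

$$\frac{1\pm\xi\theta_i}{2k},\qquad\text{where }\theta_i=\frac V{2n}\min(i,r-i)\le\frac14.$$

This source has drift at most $V$.

Observe one segment, merging all symbols outside one pair. The observation depends on a single sign, and its two possible distributions have Bhattacharyya coefficient

$$\prod_i\left(1-\frac{1-\sqrt{1-\theta_i^2}}k\right)\le\exp\left(-\frac1{2k}\sum_i\theta_i^2\right)\le e^{-c}.$$

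Their total variation distance is thus at least $1-e^{-c}$. By Pinsker's inequality, each sign has mutual information at least $c_0$ with $\overline X$, where $c_0>0$ does not depend on $A$.

Since $2k\le n$, (19) gives $\overline R\ge c_0kL-2k\ln n$. Take $A=\max(1,4/c_0)$. □

*Lemma 14:* There is a constant $A$ such that for large $n$ and $A\ln n\le V\le n$,

$$\overline R(n,V)\ge cn\ln\frac V{\ln n}.$$

*Proof:* Use $k=\lceil n/V\rceil$ groups of $J=\lfloor V/\ln n\rfloor$ symbols, and $\lfloor n/(21k)\rfloor$ consecutive segments of length $21k$. For each group and segment, independently choose a uniformly random *favorite* symbol in the group. There are at least $n/42$ such choices.

At time $t$, the source picks a uniformly random group. It also picks a segment $j$ with probability proportional to

$$\exp\left(-\frac V{2n}\,{\rm dist}(t,\text{segment }j)\right),$$

and emits the corresponding favorite. The weights and their sum each change by a factor of at most $e^{V/(2n)}$ per step, so the drift is at most $V$.

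In the middle third of a segment, that segment has weight one, and all others together have weight at most $2e^{-7/2}/(1-e^{-21/2})<0.07$. A given group appears in this third with probability at least $1-e^{-7}$. Its first appearance there therefore identifies its favorite with probability at least $0.9$.

By Fano's inequality, each favorite has mutual information at least $0.9\ln J-\ln2$ with $\overline X$. Since $kJ\le2n/\ln n$, (19) gives

$$\overline R(n,V)\ge\frac n{42}(0.9\ln J-\ln2)-2n.$$

This proves the lemma for large $A$. □

*Theorem 15:* Fix $\delta>0$. Uniformly over $n^{-1/3+\delta}\le V\le n$, both $\overline R(n,V)$ and $\hat R(n,V)$ are

$$\Theta\!\left(n\ln\left(1+\frac{V^2}{\ln^2n}\right)\right).$$

*Proof:* Lemmas 13 and 14 give the lower bound, with monotonicity in $V$ covering $\ln n\le V\le A\ln n$.

Suppose that the upper bound fails, so that the ratio of $\hat R$ to the stated expression tends to infinity along some sequence. Pass to a subsequence on which $V/\ln n$ either is bounded away from zero or tends to zero. The first case contradicts Lemma 12. The second contradicts Theorem 10, because $\ell\ge3\delta\ln n$. □

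*Corollary 16:* For every sequence $V=V_n\ge0$:

(a) $\hat R(n,V)=n^{1/3+o(1)}$ if and only if $V\le n^{-1/3+o(1)}$.

(b) $\hat R(n,V)=O(\sqrt n)$ if and only if $V=O(n^{-1/4}\ln n)$.

(c) Each of $\hat R(n,V)=o(n)$ and $\overline R(n,V)=o(n)$ is equivalent to $V=o(\ln n)$.

*Proof:* Use Theorem 15 and monotonicity in $V$. For (a), let $\delta$ be arbitrarily small, and use also the lower bound $\hat R(n,0)=\Omega(n^{1/3})$ of [1]. □

## VIII. Sequential Compression

The lower bounds above apply to encoders that know $n$ and $V$ and see the whole block. A standard mixture shows that these advantages do not affect (1).

*Corollary 17:* There is one sequential encoder whose worst case redundancy over $\mathcal D_V^n$ is $(2/27+o(1))nV^2/\ell^2$ whenever $V=o(\ln n)$ and $\ell/\ln\ln n\to\infty$.

*Proof:* For $m,j\ge1$, take the distribution on length-$m$ patterns that attains $\hat R(m,j/m)$. Extend it to infinite patterns by appending ones. Mix these distributions with weights $1/(m(m+1)j(j+1))$, and encode using the conditional probabilities of the mixture.

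The component with $m=n$ and $j=\lceil nV\rceil$ bounds the redundancy by $\hat R(n,V+1/n)+O(\ln n)$. Apply Theorems 10 and 11, together with (3). □
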